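\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\cO{\mathcal O}
\def\cV{\mathcal V}
\def\eps{\epsilon}
\def\srelu{\sigma_{\textup{r}}}

\title{Neural networks and rational functions via binary search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Telgarsky showed that ReLU networks and rational functions $\eps$-approximate one another at a cost polylogarithmic in $1/\eps$. This note gives a short proof. One network, a binary search on a logarithmic scale, replaces the separate constructions for squares, products, powers and reciprocals. It also lowers the size needed for a rational function from $\cO(\ln(1/\eps)^3)$ to $\cO(\ln(1/\eps))$, with no assumption on the coefficients. In the other direction, one exponent in the original statement needs correcting, and the corrected exponent is shown to be optimal at every depth.
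\end{abstract}

\section{Overview}

The usual way to make a ReLU network evaluate a rational function is to build arithmetic in stages. Squares give products, products give powers and polynomials, and a series or an iteration gives reciprocals. Each stage has its own error analysis.

The aim here is to skip these stages. Products, powers and quotients are all instances of the map $(x,w)\mapsto x^\lambda w$. Binary search writes $x$, up to a small error, as a product of constants from a short fixed list. For a constant $c$, the map $w\mapsto c^\lambda w$ is linear, so a network computes it exactly.

\subsection{Main results}

The following is Theorem 1.1 of \citet{T}, with the first part strengthened and the second corrected. Conventions are collected in Section~\ref{sec:notation}.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1]$.
\begin{enumerate}
\item Suppose $p$ and $q$ are polynomials in $d$ variables, each having degree at most $r$ and at most $s$ monomials. Suppose also that $|p|\le1$ and $2^{-k}\le q\le1$ on $[0,1]^d$, where $k\ge0$. Then some ReLU network of size
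\[
\cO\Big(s\min\{r,d\}\,\big(k+\ln(sr/\eps)\big)\Big)
\]
is within $\eps$ of $p/q$ everywhere on $[0,1]^d$.
\item Suppose $f$ is a ReLU network with at most $k$ layers of at most $m$ nodes, and every node $z\mapsto\srelu(a^\top z+b)$ has $\|a\|_1+|b|\le1$. Then some rational function of degree
\[
\cO\big(\ln(k/\eps)^{2k}m^k\big)
\]
is within $\eps$ of $f$ everywhere on $[-1,1]^d$.
\end{enumerate}
\end{theorem}

Part 1 implies the original size bound,
\[
\cO\Big(k^7\ln(1/\eps)^3+\min\big\{srk\ln(sr/\eps),\ sdk^2\ln(dsr/\eps)^2\big\}\Big)
\]
(in which $k=0$ must be read as $k=1$), and shows that its first term can be dropped. It also covers the whole of the original statement. The original proof passes through a lemma requiring coefficients in $[-1,1]$ \citep[Lemma 3.4]{T}, and the hypotheses do not provide this: the Chebyshev polynomial of degree $r$ on $[0,1]$ is bounded by $1$ and has leading coefficient $2^{2r-1}$.

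Part 2 was originally printed with $\ln(k/\eps)^k$ in place of $\ln(k/\eps)^{2k}$. \emph{That version is false, and is not proved here.} The original argument composes $k$ activations of degree $\cO(\ln(k/\eps)^2)$, so it too yields the exponent $2k$.

\subsection{Auxiliary results}

For $k=1$, the printed exponent already contradicts the lower bound of \citet{N}, by which a single ReLU needs degree $\Omega(\ln(1/\eps)^2)$. In fact the exponent $2k$ cannot be lowered for any $k$, even if the hidden constant depends on $k$.

\begin{proposition}\label{prop:tight}
For each $k\ge1$ there is a constant $C$ such that the following holds for all small $\eps>0$, where $L:=\ln(1/\eps)$. There is a network as in part 2 of Theorem~\ref{thm:main}, with $k$ layers and $m,d\le(\ln L)^C$, such that every rational function within $\eps$ of it on $[-1,1]^d$ has degree at least $L^{2k}/(\ln L)^C$.
\end{proposition}

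This proposition serves only to justify the correction, and its proof is in the appendix. The proof of Theorem~\ref{thm:main} is contained in Sections~\ref{sec:two} and~\ref{sec:three}.

\subsection{Related work}

\citet{T} proves part 1 through seven lemmas: the squaring and multiplication networks of \citet{Y}, fast exponentiation, polynomials, a local reciprocal from a geometric series, a partition of unity, and a global reciprocal. \citet{BNT} use the result to compare ReLU networks with rational networks. Later work has other routes to the reciprocal. \citet{HST} use Newton--Raphson iteration, and \citet[Lemma F.3]{LCZY} use partial sums whose length doubles at each stage. Both still iterate approximate multiplications. Substituting either into the original proof leaves its first four lemmas in place, along with the restriction on coefficients. The proof below has two lemmas for this part, and uses no squaring network, series or partition of unity.

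Its ingredients have clear precedents. Driving one register to $1$ by constant factors, while updating a second register to match, is the classical normalization method of computer arithmetic \citep{C}, which descends from Briggs. Bit extraction by networks appears in \citet{BMM}, and \citet{LS} and \citet{SS} multiply using the bits of one factor. Repairing a network near its jumps with the median of three shifted copies is due to \citet{LSYZ}, who pay a factor $3^d$ in $d$ variables. Closest in spirit is \citet{H}, who approximates exponentials, monomials and products using shift identities and conditional branching. What is added here is to run the normalization on a register holding a whole \emph{polynomial}, measured in the uniform norm, with a median after each variable. This avoids both the factor $3^d$ and any dependence on coefficients.

Part 2 keeps the plan of \citet{T}, which is to substitute a rational function for each ReLU. The substitute is a variant of the construction of \citet{N} with repeated roots, as in \citet{BRS}. Its error bound takes a few lines, so Newman's theorem need not be quoted, and its range needs no correction.

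\subsection{Further notation}\label{sec:notation}

Write $\srelu(t):=\max\{0,t\}$. As in \citet{T}, a network is an acyclic graph in which each node applies $\srelu$ to an affine function of the inputs and earlier nodes. Its \emph{size} is the number of nodes, and weights are unrestricted except in part 2. In part 2 the output is a node. Elsewhere outputs are affine functions of the inputs and nodes, as they must be if $p/q$ takes negative values. Thus affine maps cost nothing, and sizes add under composition. A maximum $\max\{a,b\}=a+\srelu(b-a)$ or a minimum costs one node, so the median of three numbers costs $\cO(1)$. A vector is handled through its coordinates in any basis.

A rational function is a quotient of polynomials with positive denominator, and its degree is the larger of their total degrees. The parameters $d,r,s,m$ are positive integers. Constants in $\cO(\cdot)$ are absolute, and logarithms inside $\cO(\cdot)$ are read as at least $1$.

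The only result quoted in the proof of Theorem~\ref{thm:main} is \emph{Markov's inequality} \citep[Chapter 4]{DL}: a real univariate polynomial $\varphi$ of degree at most $r$ satisfies $\max_{[0,1]}|\varphi'|\le2r^2\max_{[0,1]}|\varphi|$.

\section{Approximating ReLU networks with rational functions}\label{sec:two}

This section treats one ReLU and then a network of them.

\subsection{Newman polynomials with repeated roots}

Given $\eta\in(0,1]$, let $n$ be the least positive even integer with $3^{-n}\le\eta$, let $J:=\lceil\log_4(1/\eta)\rceil$, and put
\[
N(t):=\prod_{j=0}^J(t+4^{-j})^n,\qquad R(t):=\frac{t\,N(t)}{N(t)+N(-t)}.
\]

\begin{lemma}\label{lem:relu}
The denominator of $R$ is positive and $|R(t)|\le|t|$ on $\R$. Moreover $|R-\srelu|\le\eta$ on $[-1,1]$.
\end{lemma}
\begin{proof}
The first two claims hold because $N\ge0$ and $N(|t|)>0$. For $t\in[0,1]$, the error at both $t$ and $-t$ equals
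\[
t\cdot\frac{N(-t)}{N(t)+N(-t)}.
\]
This is at most $\eta$ if $t\le\eta$. Otherwise $t$ is within a factor $2$ of some $4^{-j}$ with $0\le j\le J$. The ratio $|4^{-j}-t|/(4^{-j}+t)$ is at most $1/3$ for that $j$, and at most $1$ for the others. Hence $N(-t)\le3^{-n}N(t)\le\eta N(t)$.
\end{proof}

\subsection{Proof of part 2 of Theorem~\ref{thm:main}}

Take $\eta:=\eps/k$ and replace every $\srelu$ in $f$ by $R$. Since $\|a\|_1+|b|\le1$ and $|R(t)|\le|t|$, all arguments and values of nodes stay in $[-1,1]$. Since $\srelu$ is $1$-Lipschitz and $\|a\|_1\le1$, the error at a node is at most $\eta$ plus the largest error among its parents. The output therefore has error at most $k\eta=\eps$.

For the degree, let $\nu:=\deg N$. Suppose the inputs and the first $i$ layers are written over one positive denominator $Q$, with $Q$ and all numerators of degree at most $D$. For $i=0$, take $Q=1$ and $D=1$. A node of the next layer has an argument $A/Q$ with $\deg A\le D$, and
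\[
R(A/Q)=\frac{A\cdot Q^\nu N(A/Q)}{Q\cdot B},\qquad B:=Q^\nu\big(N(A/Q)+N(-A/Q)\big)>0.
\]
Both $Q^\nu N(A/Q)$ and $B$ are polynomials of degree at most $\nu D$. Multiplying $Q$ by the polynomials $B$ of this layer gives a new common denominator, and replaces $D$ by $(1+m\nu)D$. The final degree is thus at most $m^k(\nu+1)^k$.

Finally, $\nu\le(2+\log_3(k/\eps))(2+\log_4(k/\eps))$. So $\nu+1\le\ln(k/\eps)^2$ once $k/\eps$ exceeds an absolute constant, and below that constant both $k$ and $\nu$ are bounded. \qed

\section{Approximating rational functions with ReLU networks}\label{sec:three}

This section builds one network and uses it twice: to evaluate $p$ and $q$, and to divide them.

\subsection{Scaling by binary search}

The network takes $(x,w)$ to approximately $T_xw$, where $T$ is any multiplicative family of linear maps. The example to keep in mind is $V=\R$ and $T_yw=y^\lambda w$.

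\begin{lemma}\label{lem:scale}
Let $V$ be a real normed space of dimension $h\ge1$, let $W\subset V$ be bounded, and let $\delta\in(0,1/2]$. Let $(T_y)_{0<y\le1}$ be linear maps on $V$ with $T_1=\mathrm{id}$ and $T_yT_{y'}=T_{yy'}$. Then there is a ReLU network $G$ of size $\cO(h\ln(1/\delta))$ such that, for all $x\in[0,1]$, $w\in W$ and $v\in V$,
\[
\|G(x,w)-v\|\le h\cdot\sup\big\{\|T_yw-v\|\ :\ y\in(0,1],\ |y-x|\le2\delta\big\}.
\]
\end{lemma}
\begin{proof}
Use as a basis $h$ vectors of the unit ball whose determinant is largest in absolute value (an Auerbach basis). Cramer's rule and the triangle inequality give
\begin{equation}\label{eq:basis}
\max_i|z_i|\le\|z\|\le h\max_i|z_i|\qquad(z\in V).
\end{equation}

\emph{The search.} Let $n:=\lceil\log_2(\delta^{-2}+1)\rceil$. Given $\tau\in[0,2^n)$, start from $(u,z):=(e^{-\delta\tau},w)$, and for $i=n-1,\dots,0$ perform the step
\[
\text{if }u\le c_i,\text{ replace }(u,z)\text{ by }(u/c_i,\ T_{c_i}z),\qquad\text{where }c_i:=e^{-\delta2^i}.
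\]
In terms of the exponent, this subtracts $2^i$ from what remains of $\tau$ whenever that is at least $2^i$. The successful tests are thus the nonzero binary digits of $\lfloor\tau\rfloor$, and the search ends with $z=T_yw$ for $y=e^{-\delta\lfloor\tau\rfloor}$.

\emph{The network.} Call $\tau$ \emph{good} if its fractional part is less than $2/3$. The steps preserve the fractional part, so for good $\tau$ a failed test has $u\ge c_ie^{\delta/3}$. A successful test adds to each of the $h+1$ coordinates of $(u,z)$ some linear function $\ell$ of $(u,z)$. Let the network add instead
\[
\srelu(\ell-g)-\srelu(-\ell-g),\qquad\text{where }g:=M\srelu(u-c_i).
\]
This equals $\ell$ when $g=0$, and $0$ when $g\ge|\ell|$. The states of the search form a bounded set, since $u\in(0,1]$ and $z$ lies in one of finitely many linear images of $W$. So for a large constant $M$, the network reproduces the search exactly for all good $\tau$ and all $w\in W$. It has $n(2h+3)$ nodes.

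\emph{The median.} Write $\max\{x,\delta\}=e^{-\delta t}$, so that $0\le t\le\delta^{-2}$. Run three copies of the network, with $\tau=t,\ t+\frac13,\ t+\frac23$; their inputs $u$ are constant multiples of $\max\{x,\delta\}$. Let $G$ be the coordinatewise median of the three outputs $z$.

Two of these values of $\tau$ are good. Each has $|\lfloor\tau\rfloor-t|\le1$, so its output is $T_yw$ with $|y-e^{-\delta t}|\le\delta$, and hence $|y-x|\le2\delta$. Every coordinate of $G$ lies between the corresponding coordinates of these two outputs, and \eqref{eq:basis} gives the claim.
\end{proof}

\subsection{Polynomials}

With coefficients in $[-1,1]$, one could now apply the case $h=1$ to each factor of each monomial. Large coefficients would amplify the errors, so the lemma is applied to the polynomial as a whole. The network turns $p(z)$ into the polynomial $z\mapsto p(x_1z_1,\dots,x_dz_d)$, one variable at a time, and then sums the coefficients.

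\begin{lemma}\label{lem:poly}
Let $\eta\in(0,1]$, and let $p$ have degree at most $r$, at most $s$ monomials, and $|p|\le1$ on $[0,1]^d$. Then some ReLU network of size $\cO(s\min\{r,d\}\ln(sr/\eta))$ is within $\eta$ of $p$ on $[0,1]^d$.
\end{lemma}
\begin{proof}
Assume $p$ is not constant, and discard unused variables, so that $d\le sr$. Let $V$ be the span of the monomials of $p$, with the uniform norm on $[0,1]^d$. Let $V_j$ be the span of those containing the $j$th variable. Then $\sum_j\dim V_j\le s\min\{r,d\}$.

For $y\in[0,1]$, define $S^j_y:V\to V$ by $(S^j_yP)(z):=P(z_1,\dots,yz_j,\dots,z_d)$. These maps are linear, are multiplicative in $y$, preserve $V_j$, and do not increase the norm. Markov's inequality in the variable $y$ gives
\[
\|S^j_yP-S^j_xP\|\le2r^2|y-x|\,\|P\|.
\]
Split $P$ into $S^j_0P$, which every $S^j_y$ fixes, and $P-S^j_0P\in V_j$. Leave the first part alone. To the second apply Lemma~\ref{lem:scale} on $V_j$, with $T_y=S^j_y$, with $W$ the ball of radius $4$, and with $\delta:=\eta/(8sr^2d)$. The result is a network $G_j$ of size $\cO(\dim V_j\cdot\ln(sr/\eta))$ such that
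\[
\|G_j(x,P)-S^j_xP\|\le s\cdot2r^2\cdot2\delta\cdot2=\eta/d\qquad(x\in[0,1],\ \|P\|\le2).
\]
Put $P_0:=p$ and $P_j:=G_j(x_j,P_{j-1})$. By induction,
\[
\|P_j-S^j_{x_j}\cdots S^1_{x_1}p\|\le j\eta/d,
\]
which also gives the bound $\|P_j\|\le2$ needed for the next step. The linear output $P_d(1,\dots,1)$ is therefore within $\eta$ of $p(x_1,\dots,x_d)$.
\end{proof}

\subsection{Proof of part 1 of Theorem~\ref{thm:main}}

Let $\eta:=4^{-k}\eps/8$. Take networks $\tilde p,\tilde q$ within $\eta$ of $p,q$ from Lemma~\ref{lem:poly}, and clip $\tilde q$ to $[0,1]$, which does not increase its error. Take $G$ from Lemma~\ref{lem:scale} with $V=\R$, $T_yw=w/y$, $W=[-2,2]$ and $\delta=\eta$. The network $G(\tilde q,\tilde p)$ has the stated size.

Fix a point of $[0,1]^d$. If $|y-\tilde q|\le2\eta$, then $|y-q|\le3\eta$, so $y\ge2^{-k-1}$ and
\[
\left|\frac{\tilde p}{y}-\frac pq\right|=\frac{|(\tilde p-p)q+p(q-y)|}{yq}\le4\eta\cdot2^{2k+1}=\eps.
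\]
Lemma~\ref{lem:scale} with $v=p/q$ now gives $|G(\tilde q,\tilde p)-p/q|\le\eps$. \qed

\section{Open problems}

\begin{enumerate}
\item Theorem~\ref{thm:main} counts only nodes, and the networks above are deep, with large weights and dense linear maps. Does part 1 hold, for arbitrary coefficients, with size measured by the number of edges?
\item Can the factor $s\min\{r,d\}$ in part 1 be replaced by $s+d$?
\end{enumerate}

\appendix

\section{Deferred material: the exponent in part 2}

This appendix proves Proposition~\ref{prop:tight}; nothing in it is used for Theorem~\ref{thm:main}. Newman's argument forces about $L^2$ zeros and poles near the kink of a ReLU. Each further layer will bend that kink into many facets, multiplying the count by about $L^2$ again.

\subsection{Counting zeros}

Let $U\ne0$ be a complex univariate polynomial and $\rho\in(0,1/2]$. Write $Z(U,\rho)$ for the number of zeros in $|t|\le\rho$, with multiplicity. The first estimate is a local form of the one in \citet{N}:
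\begin{equation}\label{eq:reflect}
\int_0^{\rho^2}\left|\ln\left|\frac{U(t)}{U(-t)}\right|\right|\frac{dt}t\le5Z(U,\rho)+3\rho\deg U.
\end{equation}
Indeed, a zero $z$ contributes at most $\int_0^{\rho^2}\ln\big|\frac{t+|z|}{t-|z|}\big|\frac{dt}t$. Even over $(0,\infty)$ this integral is at most $\pi^2/2<5$. If $|z|>\rho$, the logarithm is at most $3t/|z|$, so the integral is at most $3\rho$.

The second estimate follows from Jensen's formula:
\begin{equation}\label{eq:jensen}
Z(U,\rho)\le I_\rho(U)\le Z(U,\sqrt\rho),\qquad
I_\rho(U):=\frac1{\ln(1/\sqrt\rho)}\int_0^{2\pi}\ln\left|\frac{U(\sqrt\rho\,e^{\mathrm i\theta})}{U(\rho\,e^{\mathrm i\theta})}\right|\frac{d\theta}{2\pi}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:tight}}

Fix $k$ and let $L=\ln(1/\eps)$ be large. Write $X\lesssim Y$ if $X\le(\ln L)^CY$ with $C$ depending only on $k$. For a polynomial $H$, put $H_{a,v}(t):=H(a+tv)$.

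For each $j=1,\dots,k$, the following objects will be constructed:
\begin{itemize}
\item a network $F$ on $\R^d$ with no biases and $j$ layers, each reading only the preceding one, whose size, input dimension and weight magnitudes are $\lesssim1$;
\item a set $\cV\subset\{-1,0,1\}^d$ with $|\cV|\lesssim1$, and a random pair $(a,v)\in\mathbb C^d\times\cV$;
\item a radius $\rho$ with $\ln(1/\rho)\gtrsim L$.
\end{itemize}
They will have two properties.
\begin{enumerate}
\item[(i)] For each polynomial $H\ne0$, almost surely $H_{a,v}$ is a nonzero polynomial.
\item[(ii)] If $P/Q$ is within $\eps$ of $F$ on $[-2^{j-k},2^{j-k}]^d$ and $H:=PQ$ has degree at most $L^{2k}$, then $H\ne0$ and $\E Z(H_{a,v},\rho)\gtrsim L^{2j}$.
\end{enumerate}
This suffices. For $j=k$, every rational $\eps$-approximation of $F$ has degree $\gtrsim L^{2k}$. Dividing all weights by a suitable $K\lesssim1$ gives a network as in part 2 which computes $F/K^k$. Multiplying an $\eps^2$-approximation of this network by $K^k$ gives an $\eps$-approximation of $F$. It remains only to rename $\eps^2$ as $\eps$.

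\paragraph{One layer.} Take $F=\srelu$, $a=0$, $\cV=\{1\}$ and $\rho=\eps^{1/8}$. If $g=P/Q$ is as in (ii), then for $t\in[\eps^{1/2},\eps^{1/4}]$ one has $g(t)\ge\eps^{1/2}-\eps$ and $|g(-t)|\le\eps$. Hence $\ln|g(t)/g(-t)|\ge L/4$ there. Adding \eqref{eq:reflect} for $P$ and $Q$ gives $L^2/16\le5Z(H,\rho)+3\rho L^{2k}$, and the last term tends to $0$.

\paragraph{Adding a layer.} Given the objects for $j$, put $b:=\lceil\log_2L^{2k}\rceil$ and $\beta:=\rho^{1/(8b)}$. The new radius is $\beta$. Introduce inputs $x_{u,i}$ for $u\in\cV$ and $1\le i\le b$, and define
\[
F'(x,w):=F\Big(w-\sum_{u,i}|x_{u,i}|\,u\Big).
\]
This needs one more layer, consisting of $\srelu(\pm x_{u,i})$ and $\srelu(\pm w_i)$.

Draw uniform signs $s_{u,i}$ and $s'_{u,i}$, and magnitudes $\xi_{u,i}$ with density $1/(t\ln(1/\beta))$ on $[\beta^{2i+1},\beta^{2i}]$, independently of each other and of $(a,v)$. For $0\le l\le b$, set
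\[
x^l_{u,i}:=\begin{cases}s'_{u,i}\,\xi_{u,i}&\text{if }u=v\text{ and }i\le l,\\ s_{u,i}\,\xi_{u,i}&\text{otherwise,}\end{cases}
\qquad c(x):=\sum_{u,i}s_{u,i}\,x_{u,i}\,u.
\]
For a polynomial $H(x,w)\ne0$, let $U_l(t):=H(x^l,\ a+c(x^l)+tv)$. Since $x^l$ has a density, $H(x^l,\cdot)\ne0$ almost surely. Then (i), applied conditionally on $v$, the signs and the magnitudes, shows that $U_l\ne0$ almost surely.

To define the new line, independently draw $l$ uniformly from $\{1,\dots,b\}$, and draw $\zeta$ uniformly from one of the circles $|\zeta|=\rho$ and $|\zeta|=\sqrt\rho$, chosen by a fair coin. Let $x^\circ$ be $x^l$ with coordinate $(v,l)$ set to zero, let $e_{v,l}$ be the unit vector of that coordinate, and put
\[
a':=(x^\circ,\ a+c(x^\circ)+\zeta v),\qquad v':=(e_{v,l},\ s_{v,l}\,v).
\]
There are at most $2b|\cV|$ possible directions $v'$, and
\begin{equation}\label{eq:line}
H_{a',v'}(x^{l-1}_{v,l})=U_{l-1}(\zeta),\qquad H_{a',v'}(x^l_{v,l})=U_l(\zeta).
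\end{equation}
These values are almost surely nonzero, so (i) holds for $(a',v')$.

\paragraph{Checking (ii).} Let $P/Q$ and $H=PQ$ be as in (ii) for $F'$ and $j+1$. The plan is a hybrid argument between $U_0$ and $U_b$.

The point $x^0$ is independent of $(a,v)$, and $c(x^0)=\sum_{u,i}|x^0_{u,i}|u$. Both $x^0$ and $c(x^0)$ tend uniformly to $0$ as $L\to\infty$. Hence $w\mapsto(P/Q)(x^0,w+c(x^0))$ satisfies the hypothesis of (ii) for $F$. So $H\ne0$, and $\E I_\rho(U_0)\gtrsim L^{2j}$ by \eqref{eq:jensen}.

The point $x^b$ does not involve $s_{v,1},\dots,s_{v,b}$. With everything else fixed, these signs only translate the argument of $U_b$ by $\sum_is_{v,i}x^b_{v,i}$. Two sign choices first differing at index $i$ give translations at distance at least
\[
2(\beta^{2i+1}-2\beta^{2i+2})\ge\beta^{3b}=\rho^{3/8}>2\sqrt\rho.
\]
The $2^b$ corresponding discs of radius $\sqrt\rho$ are therefore disjoint, and \eqref{eq:jensen} gives $\E I_\rho(U_b)\le2^{-b}\deg H\le1$.

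Since $b\lesssim1$, telescoping shows that the random index $l$ satisfies $\E|I_\rho(U_{l-1})-I_\rho(U_l)|\gtrsim L^{2j}$. Each argument of $H_{a',v'}$ in \eqref{eq:line} is $\pm\xi_{v,l}$, and the line $(a',v')$ does not involve $\xi_{v,l}$. Using the definition of $I_\rho$, and then integrating over $\xi_{v,l}$ with \eqref{eq:reflect},
\[
\ln(1/\sqrt\rho)\ \E|I_\rho(U_{l-1})-I_\rho(U_l)|
\le2\,\E\left|\ln\left|\frac{H_{a',v'}(\xi_{v,l})}{H_{a',v'}(-\xi_{v,l})}\right|\right|
\le\frac{10\,\E Z(H_{a',v'},\beta)+6\beta L^{2k}}{\ln(1/\beta)}.
\]
Both $\ln(1/\sqrt\rho)$ and $\ln(1/\beta)$ are $\gtrsim L$, and $\beta L^{2k}\to0$. Thus $\E Z(H_{a',v'},\beta)\gtrsim L^{2j+2}$, which completes the induction. \qed

\end{document}
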